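# Compositional Probabilistic and Causal Inference without Determinism

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exact compositional inference on probabilistic circuits relies on marginal determinism, a property that limits expressivity and must be tailored to the query. We prove that for inference with small relative error, one query-independent condition suffices: the circuit is structured decomposable, and the weights of each sum node are within a factor $1/\delta$ of one another. On such circuits, *every* fixed composition of marginalization, instantiation, products and powers, including reciprocals, has a randomized approximation scheme polynomial in the circuit size, $1/\delta$ and $1/\varepsilon$. This covers every identifiable causal effect on a fixed diagram of high-dimensional variables. The condition costs almost no expressivity, since every structured decomposable circuit is close in total variation to one with $1/\delta$ polynomial. For fixed width and $\delta$, we also give a deterministic algorithm that takes time $n\,(n/\varepsilon)^{o(1)}$ on $n$ variables, at every fixed nesting depth. Lower bounds show that neither the approximation nor the positivity can be dropped, and that the intermediate results can lack small structured circuits.

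## 1 INTRODUCTION

Probabilistic circuits (PCs) represent high-dimensional distributions in a form that makes marginals cheap to compute (Choi et al., 2020). Many quantities of interest need more than a marginal. A causal effect or a mutual information is a composition of sums, products, reciprocals and logarithms, and such compositions are often #P-hard on PCs (Vergari et al., 2021; Wang and Kwiatkowska, 2023).

The established remedy is to constrain the supports of the nodes. Wang and Kwiatkowska (2023) developed a calculus that works backward through a query and finds *marginal determinisms* under which every step is tractable. This approach has three costs. The model must be built for the query. Determinism can require exponentially larger circuits, even for approximate modelling (Leland and Choi, 2025). Finally, the requirements can conflict: for mutual information, they force the model to give up full support. We therefore ask whether a single expressive class of circuits supports all compositional queries.

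We show that one does, provided that a relative error $\varepsilon$ is allowed. Where determinism places zeros in a circuit, our condition removes them. We call a circuit *$\delta$-positive* if its layers are fully connected and the weights of each sum node differ by a factor of at most $1/\delta$. Smoothing the weights with pseudo-counts produces such circuits.

Our first result is a fully polynomial randomized approximation scheme for every fixed query on these circuits (Theorem 1). Its cost is polynomial in $1/\delta$, so the smoothing can be too slight to detect from any prescribed polynomial number of samples. The variable sets in the query may be arbitrarily large and arbitrarily interleaved in the vtree.

Our second result concerns fixed width and fixed $\delta$, as in a hidden Markov or latent tree model with positive parameters. Every fixed query can then be evaluated deterministically in almost linear time, with a dependence on $1/\varepsilon$ smaller than any power (Theorem 2). For the backdoor and frontdoor formulae, this dependence is polylogarithmic.

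Both results come from one algorithm. A pipeline applies one operation at a time to the whole circuit. We instead carry the whole query up the vtree, one node at a time, in a data structure called a *nested sketch*. Positivity ensures that the errors made in compressing sketches only add up. For the deterministic result, we show that $\varepsilon^{-o(1)}$ *nested moments* determine a sketch to accuracy $\varepsilon$, at every nesting depth.

Finally, we apply these results to causal and information-theoretic queries, and prove lower bounds that explain the hypotheses. The results are theoretical. The exponents in Theorem 1 and the constants in Theorem 2 grow quickly with the size of the query.

### 1.1 Related Work

**Compositional and Causal Inference.** Vergari et al. (2021), Wang and Kwiatkowska (2023) and Wang et al. (2024) give conditions for exact pipelines. All of them use determinism to take reciprocals. Leland and Choi (2025) ask for modelling conditions that suffice for relative approximation of queries, and Theorem 1 supplies one. Outside the circuit literature, efficient evaluation is known for diagrams of bounded in-degree and c-component size with no marginalized outcomes (Bhattacharyya et al., 2021). It is also known for empirical distributions when the estimand has small hypertree width (Dechter et al., 2025). To our knowledge, no earlier approximation scheme covers all compositions on circuits.

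**Approximation Techniques.** Positivity is a classical assumption in the analysis of particle filters (Cérou et al., 2011) and in fast algorithms for random matrix products (Pollicott, 2010). Particle methods have been run on trees (Lindsten et al., 2017) and have been nested (Doshi and Gmytrasiewicz, 2009; Rainforth et al., 2018). Our randomized compression is a resampling step of this kind. Deterministic compression of messages gives approximation schemes for particular queries, such as marginal MAP (de Campos, 2011) and total variation distance (Fu, 2026).

Our deterministic algorithm uses three known ideas. Replacing a subtree by a small object that no context can distinguish from it underlies the theorem of Courcelle (1990). Moment-preserving reduction of a measure is the recombination method of Litterer and Lyons (2012). The fact that forming monomials preserves subexponential growth appears in Smith (1976). What we add is a notion of nested sketch for arbitrary queries, together with its approximation theory.

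## 2 PRELIMINARIES

**Notation.** The variables are $\mathbf V=\{V_1,\dots,V_n\}$, where $n\ge2$ and each variable has at most $q$ values. Bold letters denote sets of variables and their values. Input numbers are rationals of at most $b$ bits. A positive number is an *$\varepsilon$-approximation* of another if their natural logarithms differ by at most $\varepsilon\in(0,1)$.

A *vtree* is a full binary tree whose leaves are the variables. We write $l$ and $r$ for the children of an internal node $m$.

**Definition 1 (Layered Circuit).** A circuit of *width* $w$ assigns to each vtree node $m$ a vector $p_m$ of $w_m\le w$ nonnegative functions of the variables below $m$. At a leaf, these are given by tables. At an internal node, $p_m=\theta_m(p_l,p_r)$, where
$$\theta_m(\xi,\xi')_i=\sum_{j,k}\theta_{m,ijk}\,\xi_j\,\xi'_k,\qquad \theta_{m,ijk}\ge0 .$$
The root carries a single function $p$, which is the function encoded by the circuit.

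Every structured decomposable PC with univariate leaves can be put in this form with polynomial overhead (Wang and Kwiatkowska, 2023, Appendix B). If $p$ is a distribution, we may also assume *local normalization*: every leaf function is a distribution, and $\sum_{j,k}\theta_{m,ijk}=1$ (Peharz et al., 2015). A circuit is *deterministic* if, on every input, each of its sums has at most one nonzero term.

**Definition 2 (Query).** A query is an expression generated by
$$\Phi\;::=\;p(t_1,\dots,t_n)\;\;\big|\;\;\Phi\cdot\Phi\;\;\big|\;\;\Phi^{\alpha}\;\;\big|\;\;\textstyle\sum_{\mathbf W'}\Phi .$$
Here $\alpha$ is rational, and a sum ranges over the values of a fresh copy $\mathbf W'$ of some set $\mathbf W\subseteq\mathbf V$. In an *atom* $p(t_1,\dots,t_n)$, each $t_i$ is either a value of $V_i$ or a copy of $V_i$ bound by an enclosing sum. Different atoms may use different circuits on the same vtree.

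For an integer $s\ge2$, a query has *size at most $s$* if its syntax tree has at most $s$ nodes and its exponents lie in $[-s,s]$. Its *depth* $d$ is the largest number of nested sums. We also write $\Phi$ for the value of the query.

The size does not depend on how many variables are summed. Any fixed pipeline of marginalizations, instantiations, products and powers becomes a query of bounded size once its free variables are given values.

**Example.** For $\mathbf V=\mathbf X\cup\mathbf Y\cup\mathbf Z$, the backdoor formula $\sum_{\mathbf z}p(\mathbf z)\,p(\mathbf y\mid\mathbf x,\mathbf z)$ is the query
$$\sum_{\mathbf Z'}\Big(\sum_{\mathbf X',\mathbf Y'}p(\mathbf X',\mathbf Y',\mathbf Z')\Big)\cdot p(\mathbf x,\mathbf y,\mathbf Z')\cdot\Big(\sum_{\mathbf Y''}p(\mathbf x,\mathbf Y'',\mathbf Z')\Big)^{-1},$$
which has size 9 and depth 2.

## 3 A QUERY-INDEPENDENT TRACTABILITY CONDITION

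In this section, we define the circuit class, show that it loses little expressivity, and state the main theorems. All proofs are in the Appendix.

### 3.1 Positive Circuits

**Definition 3 ($\delta$-Positivity).** Let $0<\delta\le1/2$. A circuit is $\delta$-positive if no leaf vector $p_m(v)$ is the zero vector, and
$$\theta_{m,ijk}\ \ge\ \delta\,\theta_{m,ij'k'}\ >\ 0\qquad\text{for all } m,i,j,k,j',k'.$$

Such a circuit has full support, so every query on it is well defined.

Given a locally normalized circuit, add the uniform distribution to each leaf vector, initially with weight zero, and let $w$ be the resulting width. The *$\gamma$-smoothing* $p^\gamma$ is obtained by replacing each weight with
$$(1-\gamma)\,\theta_{m,ijk}+\frac{\gamma}{w_lw_r}.$$

**Proposition 1 (Cost of Positivity).** For $0<\gamma\le1/2$, the $\gamma$-smoothing is $(\gamma/w^2)$-positive, and $p^\gamma\ge(1-\gamma)^np$ pointwise. Hence its total variation distance from $p$ is at most $n\gamma$, and no data point loses more than $2n\gamma$ in log-likelihood.

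**Examples.** A locally normalized circuit whose weights are all at least $\delta$, and whose leaf vectors do not vanish, is $\delta$-positive. This includes a hidden Markov model whose transition and emission probabilities are at least $\sqrt\delta$. Its width is the larger of the number of states and the number of symbols.

### 3.2 Tractability of All Compositions

**Problem 1 (Approximate Compositional Inference).** Given $\delta$-positive circuits of width $w$ on a common vtree, a query $\Phi$ of size at most $s$, and $\varepsilon$, compute an $\varepsilon$-approximation of $\Phi$.

**Theorem 1 (Arbitrary Width).** For every fixed $s$, a randomized algorithm solves Problem 1 with probability at least $3/4$ in time
$$n\,(n/\varepsilon)^{4d}\cdot\operatorname{poly}\big(w,\,q,\,b,\,1/\delta,\,\log(n/\varepsilon)\big).$$

Taking the median of repeated runs makes the failure probability exponentially small.

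**Theorem 2 (Almost Linear Time).** For every fixed $s$, $\delta$ and $w$, a deterministic algorithm solves Problem 1 in time
$$n\,(n/\varepsilon)^{o(1)}\cdot\operatorname{poly}(q,b).$$
If no power in $\Phi$ occurs inside another power, then $(n/\varepsilon)^{o(1)}$ improves to $\operatorname{polylog}(n/\varepsilon)$. If only $s$ and $\delta$ are fixed, the same algorithm takes time $(2w)^{O(\log(n/\varepsilon))}\operatorname{poly}(q,b)$.

Positivity does not make the summands of a query comparable. Even for constant $\delta$, the conditional $p(\mathbf y\mid\mathbf x,\mathbf z)$ can vary with $\mathbf z$ by a factor exponential in $n$ when $\mathbf Y$ and $\mathbf Z$ are interleaved. Direct Monte Carlo evaluation can therefore have exponential relative variance. What positivity does bound is the interaction across a single edge of the vtree.

## 4 COMPOSITIONAL INFERENCE USING NESTED SKETCHES

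### 4.1 Sketches and Contexts

A sketch at $m$ describes what the variables below $m$ contribute to a query. A context describes the contribution of all other variables.

**Definition 4 (Sketch and Context).** Let $\Psi$ be a subexpression of $\Phi$. Table 1 defines, by recursion on $\Psi$:

- a *$\Psi$-sketch* $S$ at a vtree node $m$, and its *mass* $\nu(S)$;
- the *merge* $S\otimes S'$ of sketches at $l$ and $r$, which is a sketch at $m$;
- the *pairing* $\langle S,T\rangle$ of a sketch with a context at the same node.

A *context* is a sketch in which every atom vector $\zeta$ satisfies $\min_i\zeta_i\ge\delta\max_i\zeta_i>0$.

| $\Psi$ | Sketch $S$ | Mass $\nu(S)$ | Merge $S\otimes S'$ | Pairing $\langle S,T\rangle$ |
|---|---|---|---|---|
| atom | nonzero $\xi\in\mathbb R_{\ge0}^{w_m}$ | $\sum_i\xi_i$ | $\theta_m(\xi,\xi')$ | $\sum_i\xi_i\zeta_i$ |
| $\Psi_1\cdot\Psi_2$ | pair $(S_1,S_2)$ | $\nu(S_1)\nu(S_2)$ | $(S_1\otimes S_1',\,S_2\otimes S_2')$ | $\langle S_1,T_1\rangle\langle S_2,T_2\rangle$ |
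| $\Psi_1^\alpha$ | $\Psi_1$-sketch $S_1$ | $\nu(S_1)^\alpha$ | $S_1\otimes S_1'$ | $\langle S_1,T_1\rangle^\alpha$ |
| $\sum\Psi_1$ | list $(\lambda_j,S_j)_j$ | $\sum_j\lambda_j\nu(S_j)$ | $(\lambda_j\lambda'_k,\,S_j\otimes S'_k)_{j,k}$ | $\sum_{j,k}\lambda_j\rho_k\langle S_j,T_k\rangle$ |

*Table 1: Operations on sketches. In the first row, $T=\zeta$, and $w_m,\theta_m$ belong to the circuit of the atom. In the last row, $T=(\rho_k,T_k)_k$. Lists are finite and nonempty, with positive weights and $\Psi_1$-sketches as entries.*

A sketch is *normalized* if all its atom vectors and weight lists are probability vectors. Its mass is then 1. The *normalization* $\widehat S$ is defined recursively. An atom vector is divided by its mass, and a list $(\lambda_j,S_j)_j$ becomes $(\lambda_j\nu(S_j)/\nu(S),\widehat S_j)_j$. A context is *normalized* if its weight lists sum to 1 and its atom vectors have maximum entry 1.

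The *leaf sketch* at the leaf $m$ of $V_i$ is built by walking down the syntax tree of $\Phi$. A sum that binds a copy of $V_i$ gives a list with one entry for each value of that copy. Any other sum gives a list with one entry. All weights are 1. An atom gives the vector $p_m(t_i)$, evaluated at the values chosen on the way down.

From now on, put $\Lambda=\delta^{-s^s}$ and $\Gamma=(2s\Lambda^2)^s$. For fixed $s$, both are polynomial in $1/\delta$, and neither depends on $n$ or $w$.

**Lemma 1 (Sketch Calculus).**

(a) Merging the leaf sketches along the vtree gives a root sketch of mass $\Phi$.

(b) $\langle S,T\rangle=\nu(S)\langle\widehat S,T\rangle$. Moreover, $\langle\cdot,T\rangle$ is a positive multiple of the pairing with some normalized context.

(c) For every context $T$ at $m$ and sketch $S'$ at $r$, there is a context $T'$ at $l$ such that $\langle S\otimes S',T\rangle=\langle S,T'\rangle$ for all $S$. The same holds with the children exchanged.

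(d) For every subexpression, if $S$ and $T$ are normalized, then $1/\Lambda\le\langle S,T\rangle\le\Lambda$.

Exact sketches grow exponentially, so Algorithm 1 compresses them at each node. The routine ROUND replaces each probability vector, of length $\ell$ say, by a dyadic probability vector within $\ell_1$-distance $\eta$. It uses $O(\log(\ell/\eta))$ bits per entry and deletes list entries of weight zero.

> **Algorithm 1: Query Evaluation**
>
> **Input:** circuits, a query $\Phi$, a precision $\eta$, and a routine COMPRESS on normalized sketches
>
> 1. Set $R\leftarrow1$.
> 2. For each vtree node $m$, visiting children before parents:
>    - Let $E_m$ be the leaf sketch if $m$ is a leaf, and $S_l\otimes S_r$ otherwise.
>    - Set $R$ to an $\eta$-approximation of $R\cdot\nu(E_m)$.
>    - Set $S_m\leftarrow\text{COMPRESS}(\text{ROUND}(\widehat E_m))$.
> 3. Return $R$.

**Proposition 2 (Additivity of Errors).** For each $m$ there is a normalized context $T_m$, determined by the steps before the visit to $m$, such that
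$$\big|\log(R/\Phi)\big|\ \le\ \sum_m\Big(\eta+\Lambda\,\big|\langle S_m,T_m\rangle-\langle\widehat E_m,T_m\rangle\big|\Big).$$

The contexts can be exponentially large. They appear only in the analysis.

### 4.2 Compression by Sampling

The randomized routine replaces a list $(\lambda_j,S_j)_j$ by $N$ independent draws from $\lambda$, each with weight $1/N$, and compresses the drawn sketches recursively. It acts componentwise on products and powers, and leaves atoms unchanged.

**Lemma 2 (Rounding and Sampling).** Let $S$ and $T$ be normalized. Rounding $S$ changes $\langle S,T\rangle$ by at most $\Gamma\eta$. Sampling changes it by a random amount whose root mean square is at most $\Gamma/\sqrt N$.

Theorem 1 follows by combining Lemma 2 with Proposition 2.

### 4.3 Compression by Moment Matching

The deterministic routine does not know the context, so it must be accurate for all contexts at once. It achieves this by preserving the following statistics.

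**Definition 5 (Nested Moments).** The *moments* of $\Psi$ are functions of a normalized $\Psi$-sketch. Each has an integer *order*.

- For an atom, they are the constant 1, of order 0, and the coordinates $\xi_i$, of order 1.
- For $\Psi_1\cdot\Psi_2$, they are the products $\varphi_1(S_1)\varphi_2(S_2)$ of a moment of each factor. Orders add.
- For $\Psi_1^\alpha$, they are the products $\varphi_1(S_1)\cdots\varphi_k(S_1)$ over finite multisets of positive-order moments of $\Psi_1$, including the empty product. Orders add.
- For $\sum\Psi_1$, they are the averages $\sum_j\lambda_j\varphi(S_j)$, where $\varphi$ is a moment of $\Psi_1$. The order is that of $\varphi$.

In every case, the constant 1 is the only moment of order 0. Let $\mathcal M_L(\Psi)$ be the linear span of the moments of order at most $L$. Let $h(L)$ be the largest number of such moments over all subexpressions of $\Phi$.

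**Example.** In the backdoor query, the moments are averages of monomials in three probability vectors, one for each atom. If this sum is placed under a further reciprocal and a further sum, the moments become averages of monomials in those averages.

The next two lemmas are the core of Theorem 2. The number of moments grows subexponentially in the order, while the approximation error falls exponentially.

**Lemma 3 (Counting Moments).** For fixed $s$ and $w$, we have $h(L)=e^{o(L)}$. If no power occurs inside another, then $h(L)$ is bounded by a polynomial in $L$. For fixed $s$ and arbitrary $w$, we have $h(L)=O((2w)^L)$.

**Lemma 4 (Approximation by Moments).** There are $A,c>0$, depending only on $s$ and $\delta$, with the following property. For every subexpression $\Psi$, normalized context $T$ and real $L\ge0$, some $P\in\mathcal M_L(\Psi)$ satisfies
$$|\langle S,T\rangle-P(S)|\le Ae^{-cL}\qquad\text{for all normalized }S.$$

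**Lemma 5 (Moment Matching).** Given a normalized sketch with dyadic entries, one can compute a normalized sketch that has the same moments of order at most $L$ and whose lists have length at most $h(L)$. For fixed $s$, the time is polynomial in $L$, $h(L)$ and the input length.

By Lemma 4, this replacement changes every pairing with a normalized context by at most $2Ae^{-cL}$. It therefore suffices to take $L=O(\log(n/\varepsilon))$, and the lists then have length $(n/\varepsilon)^{o(1)}$.

## 5 APPLICATION: CAUSAL INFERENCE

### 5.1 All Identifiable Effects

As in Wang and Kwiatkowska (2023), each vertex of a causal diagram stands for a set of variables, and a circuit encodes the observational distribution. Bidirected edges represent unobserved confounding. Whenever $p_{\mathbf x}(\mathbf y)$ is identifiable, the ID algorithm expresses it in terms of $p$ using marginalizations, products and quotients (Shpitser and Pearl, 2006). The expression depends only on the diagram and on the choice of treatment and outcome vertices.

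**Corollary 1 (Causal Effects).** Fix $k$. Let a $\delta$-positive circuit encode a distribution compatible with a diagram on $k$ vertices, whose variable sets form any partition of $\mathbf V$. Then every identifiable effect $p_{\mathbf x}(\mathbf y)$ can be $\varepsilon$-approximated within the bounds of Theorems 1 and 2. One can also sample from $p_{\mathbf x}(\mathbf Y)$ within total variation $\varepsilon$, in time polynomial in the input length, $1/\delta$ and $1/\varepsilon$.

One circuit thus serves the backdoor, frontdoor and extended napkin formulae, for all choices of variable sets. If a learned circuit is not exactly compatible with the diagram, the algorithm evaluates the identifying formula on that circuit.

The two remaining operations of the compositional framework are logarithm and maximization. We treat them as the last step of a composition. A *query function* is a query with free variables.

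**Corollary 2 (Logarithms).** For query functions $f$ and $g$ of bounded size, the quantity
$$\frac{\sum_{\mathbf w}g(\mathbf w)\log f(\mathbf w)}{\sum_{\mathbf w}g(\mathbf w)}$$
can be computed to additive error $\varepsilon$ in randomized time polynomial in the input length, $1/\delta$ and $1/\varepsilon$. For fixed $w$ and $\delta$, deterministic time $n(n/\varepsilon)^{o(1)}\operatorname{poly}(q,b)$ suffices.

This covers the mutual information of arbitrary sets, conditional mutual information, and Kullback–Leibler divergences between identifiable interventional distributions.

**Corollary 3 (Circuit Outputs and Maximization).** Fix $s$, $w$ and $\delta$. In time $\exp((n/\varepsilon)^{o(1)})\operatorname{poly}(q,b)$, one can construct a deterministic circuit that $\varepsilon$-approximates a given query function at every point. The maximum of the function can be $\varepsilon$-approximated in the same time. If no power occurs inside another, the time is quasi-polynomial.

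For example, a nearly optimal high-dimensional treatment under backdoor or frontdoor adjustment can be found in quasi-polynomial time.

### 5.2 Circuits That Are Not Positive

For a general structured decomposable circuit, Proposition 1 and Theorem 1 evaluate the query on a nearby distribution. This value can be far from the original one if the query depends on very rare events. In that case, however, the query also cannot be estimated from a moderate amount of data.

**Corollary 4 (Estimable Queries Are Computable).** Fix $s$. Let a structured decomposable circuit encode a distribution $p$ for which $\Phi(p)$ is defined and positive. Let $M\ge1$ and $\gamma=1/(4nM)$. Suppose that some estimator, however slow, uses $M$ independent samples to $\varepsilon$-approximate $\Phi$ with probability at least $2/3$, under both $p$ and $p^\gamma$. Then $\Phi(p)$ can be $3\varepsilon$-approximated in randomized time polynomial in the input length, $M$ and $1/\varepsilon$.

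## 6 LIMITS OF TRACTABILITY

**Theorem 3 (Lower Bounds).**

(a) Computing the backdoor query on $\tfrac13$-positive circuits is #P-hard under Turing reductions, even if only polynomially many bits of accuracy are required.

(b) Approximating the backdoor query within a factor 2 is NP-hard when $\delta$ may be exponentially small. A randomized algorithm with running time $\delta^{-o(1)}$ times a polynomial in the input length would refute the randomized Exponential Time Hypothesis.

(c) Without $\delta$-positivity, a query of size 5 is NP-hard to approximate within a factor 2, even on circuits of constant width and full support.

(d) There are $\delta$-positive circuits $p$, with $w$ and $1/\delta$ polynomial in $n$, such that every circuit $g$ satisfying $0.9\le gp\le1.1$ pointwise has width $2^{\Omega(n^{1/4})}$. This holds for every vtree, even if $g$ may have negative parameters.

Parts (a) and (b) show that neither $1/\varepsilon$ nor $1/\delta$ can be replaced by its logarithm in Theorem 1, under standard complexity assumptions. Part (c) shows that bounded width alone does not give Theorem 2. Part (d) shows that Theorem 1 cannot be obtained from a pipeline that approximates each intermediate function pointwise by a structured circuit.

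## 7 CONCLUSION

We have shown that one inexpensive condition makes every fixed composition of marginalization, instantiation, products and powers approximable on structured decomposable circuits. A model can therefore be learned first, with the causal diagram and query chosen afterwards. Several questions remain. Can the exponent of $n$ in Theorem 1 be made independent of the query? Is there a deterministic polynomial-time scheme for constant $\delta$ and unbounded width? Can adaptive choices of moments make nested sketches efficient in practice?

## A Positivity and Sketch Proofs

**Proof of Proposition 1.** The smoothed weights lie in $[\gamma/w^2,1]$, and the uniform entry makes each leaf vector nonzero. This gives positivity. The smoothed circuit is locally normalized, so $p^\gamma$ is a distribution.

Each of the $n-1$ internal layers retains at least a fraction $1-\gamma$ of every weight. Hence $p^\gamma\ge(1-\gamma)^np$. The remaining claims follow from $(1-\gamma)^n\ge1-n\gamma$ and $-\log(1-\gamma)\le2\gamma$. ∎

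**Proof of Lemma 1.** (a) Extend the construction of leaf sketches to any vtree node $m$. A sum lists all joint values of the copies that it binds of variables below $m$, and an atom gives the vector $p_m$ at the chosen values.

A joint value below $m$ is a pair of joint values below $l$ and $r$, and $p_m=\theta_m(p_l,p_r)$. By induction on the subexpression, for all values of the enclosing copies, the sketch at $m$ is therefore the merge of those at $l$ and $r$. At the root, atom vectors are the scalars $p(t_1,\dots,t_n)$. The recursion for the mass is then the recursion that evaluates $\Phi$.

(b) We use induction on the subexpression. The identity is immediate for atoms and is preserved by products and powers. For a sum,
$$\langle S,T\rangle=\sum_{j,k}\lambda_j\nu(S_j)\,\rho_k\langle\widehat S_j,T_k\rangle=\nu(S)\langle\widehat S,T\rangle .$$
Apply the same argument to $T$, taking $\max_i\zeta_i$ as the mass of an atom. This only rescales atom vectors, so the result is a normalized context.

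(c) For an atom, put
$$\zeta'_j=\sum_{i,k}\theta_{m,ijk}\,\xi'_k\,\zeta_i .$$
Then $\langle\theta_m(\xi,\xi'),\zeta\rangle=\langle\xi,\zeta'\rangle$. The entries of $\zeta'$ are positive because $\xi'\ne0$. Comparing term by term with Definition 3 gives $\zeta'_j\ge\delta\zeta'_{j'}$, so $\zeta'$ is a context.

For products and powers, use the contexts obtained for the components. For a sum with $S'=(\lambda'_k,S'_k)_k$ and $T=(\rho_i,T_i)_i$, let $T'_{ki}$ be the context obtained from $S'_k$ and $T_i$. Then $T'=(\lambda'_k\rho_i,T'_{ki})_{k,i}$ has the required property.

(d) Define a degree $D$ by
$$D(\text{atom})=1,\quad D(\Psi_1\Psi_2)=D(\Psi_1)+D(\Psi_2),\quad D(\Psi_1^\alpha)=|\alpha|D(\Psi_1),\quad D\big(\textstyle\sum\Psi_1\big)=D(\Psi_1).$$
At an atom, the pairing is an average of numbers in $[\delta,1]$. At a sum, it is an average of pairings. By induction, it always lies in $[\delta^{D},\delta^{-D}]$. A subexpression with $k$ nodes has degree at most $s^k\le s^s$. ∎

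**Proof of Proposition 2.** At any stage, imagine finishing the pass with exact merges, without normalizing or compressing. Call the product of the current $R$ and the mass of the resulting root sketch the *completed value*. Initially it equals $\Phi$, by Lemma 1(a). At the end it equals the output, since the final sketch has mass 1.

At the root, the mass is the pairing with the context whose atoms are 1 and whose lists have one entry of weight 1. Consider the visit to $m$. Apply Lemma 1(c) along the path from the root to $m$, using the sibling sketches in the imagined completion. This gives a context $T$ at $m$, determined by the earlier steps.

Before the visit, the completed value is
$$R\,\langle E_m,T\rangle=R\,\nu(E_m)\,\langle\widehat E_m,T\rangle .$$
After the visit, it is an $\eta$-approximation of $R\,\nu(E_m)\langle S_m,T\rangle$, where $R$ still denotes the old value. By Lemma 1(b), the ratio of the two pairings is unchanged when $T$ is replaced by a normalized context $T_m$. Both pairings are then at least $1/\Lambda$, and the logarithm is $\Lambda$-Lipschitz on $[1/\Lambda,\infty)$. Summing over $m$ proves the bound. ∎

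## B Compression and the Main Theorems

### B.1 Sampling

**Proof of Lemma 2.** Both routines return normalized sketches, so all pairings below lie in $[1/\Lambda,\Lambda]$. Write $e(\Psi)$ for the worst error over normalized $S$ and $T$, measured in absolute value for rounding and in $L^2$ norm for sampling. Put $\tau=\eta$ for rounding and $\tau=N^{-1/2}$ for sampling.

For an atom, $e\le\tau$. For a product, $e\le\Lambda(e(\Psi_1)+e(\Psi_2))$.

For a power, consider $x$ between the old and new pairings of the base. Both $x$ and $x^\alpha$ lie in $[1/\Lambda,\Lambda]$, so $|\alpha x^{\alpha-1}|\le s\Lambda^2$. Thus $e\le s\Lambda^2e(\Psi_1)$.

For a sum, we claim that $e\le e(\Psi_1)+\Lambda\tau$. Put $a_j=\sum_k\rho_k\langle S_j,T_k\rangle\in[0,\Lambda]$, so that $\langle S,T\rangle=\sum_j\lambda_ja_j$. First change only the outer list.

- Rounding its weights changes this average by at most $\Lambda\eta$.
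- Sampling replaces it by the mean of $N$ independent variables in $[0,\Lambda]$ with the same expectation. The $L^2$ error is at most $\Lambda/\sqrt N$.

Then process the entries. The further change is a convex combination of changes in $\Psi_1$-pairings. It is at most $e(\Psi_1)$ by the triangle inequality, applied conditionally on the drawn indices in the case of sampling.

By induction, a subexpression with $k$ nodes has $e\le(2s\Lambda^2)^k\tau\le\Gamma\tau$. ∎

For both theorems, we run Algorithm 1 with
$$\eta=\frac{\varepsilon}{24\,n\Lambda\Gamma}.$$

**Finite precision.** Masses and normalized weights are computed from nonnegative numbers by sums, products, quotients and powers. These operations are nested to depth $O(s)$, and there are no subtractions. For fixed $s$ and a sketch with $\ell$ entries, floating-point arithmetic with $O(\log(\ell w/\eta))$ significant bits therefore gives the accuracy needed for ROUND and for the update of $R$. The logarithms of all nonzero numbers involved are polynomially bounded in the lengths of the inputs, so the exponents are short. We also store $R$ in floating point. Each sketch is rounded before it is compressed, so bit lengths do not accumulate along the vtree.

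**Proof of Theorem 1.** Use sampling, with $N$ the least power of two that is at least $\eta^{-2}$. The weights are dyadic, so the draws can be made exactly with fair coins.

Condition on all steps before the visit to $m$. This fixes $T_m$ and $E_m$, so Lemma 2 applies. There are fewer than $2n$ nodes, and Proposition 2 gives
$$\mathbb E\,|\log(R/\Phi)|\ \le\ 2n(\eta+2\Lambda\Gamma\eta)\ \le\ \varepsilon/4 .$$
By Markov's inequality, the algorithm succeeds with probability at least $3/4$.

Lists in leaf sketches have length at most $q$, and lists in merged sketches have length at most $N^2$. Each $E_m$ therefore has $O((N^2+q)^d)$ atoms and weights. Each of these costs $\operatorname{poly}(w,b,\log(q/\eta))$ time to process. Since $N=(n/\varepsilon)^2\operatorname{poly}(1/\delta)$, the time bound follows. ∎

### B.2 Moment Matching

**Proof of Lemma 3.** For $0<t<1$, let $G_\Psi(t)=\sum_\varphi t^{\operatorname{ord}\varphi}$, where the sum runs over the moments of $\Psi$, counted as formal expressions. Definition 5 gives
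$$G_{\text{atom}}\le1+wt,\qquad G_{\Psi_1\Psi_2}=G_{\Psi_1}G_{\Psi_2},\qquad G_{\sum\Psi_1}=G_{\Psi_1}.$$
For a power, taking a product over the positive-order moments of $\Psi_1$ gives
$$G_{\Psi_1^\alpha}(t)=\prod_{\varphi}\frac1{1-t^{\operatorname{ord}\varphi}}\ \le\ \exp\Big(\frac{G_{\Psi_1}(t)}{1-t}\Big).$$
By induction, $G_\Psi(t)$ is finite for *every* $t<1$, with a bound depending only on $s$, $w$ and $t$.

There are at most $G_\Psi(t)\,t^{-L}$ moments of order at most $L$. Hence $\limsup_{L\to\infty}L^{-1}\log h(L)\le\log(1/t)$ for every $t<1$, which proves $h(L)=e^{o(L)}$.

For $t=1/(2w)$, the same recursion bounds $G_\Psi(t)$ in terms of $s$ alone. This gives $h(L)=O((2w)^L)$.

Finally, a subexpression without powers has a finite number $F$ of moments. A power of it has at most $(L+1)^F$ moments of order at most $L$. Products and sums preserve polynomial bounds, which proves the remaining claim. ∎

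**Proof of Lemma 4.** Let $\|\cdot\|$ be the supremum norm over normalized sketches. We use induction on $\Psi$. The constants change at each of the at most $s$ steps, but depend only on $s$ and $\delta$.

*Atom.* The pairing belongs to $\mathcal M_1$. For $L<1$, take $P=0$. Thus $A=e$ and $c=1$ suffice.

*Sum.* Let $P_k\in\mathcal M_L(\Psi_1)$ approximate $\langle\cdot,T_k\rangle$. Then
$$P(S)=\sum_k\rho_k\sum_j\lambda_jP_k(S_j)$$
belongs to $\mathcal M_L(\Psi)$. Its error is an average of errors, so the constants are unchanged.

*Product.* Take constants $A,c$ that are valid for both factors, and multiply their approximations of order $L/2$. The product belongs to $\mathcal M_L(\Psi)$ and has error at most $(2\Lambda+A)Ae^{-cL/2}$.

*Power.* Let $\Psi=\Psi_1^\alpha$, and let $A,c$ be the constants for $\Psi_1$. Put $\kappa=\Lambda^{-2}$ and $u=1-\langle\cdot,T_1\rangle/\Lambda$. By Lemma 1(d), $0\le u\le1-\kappa$. By induction, for each integer $k\ge0$ there is $U_k\in\mathcal M_k(\Psi_1)$ with $\|u-U_k\|\le Ae^{-ck}$.

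Choose an integer $k_0\ge1$, and then $c'\in(0,c/2]$, such that
$$Ae^{-ck_0}+\sum_{k>k_0}2Ae^{-c(k-1)}e^{ck/2}\le\frac\kappa4,\qquad e^{c'k_0}\le1+\frac\kappa4 .$$
These choices depend only on $A$, $c$ and $\kappa$.

Set $u_{k_0}=U_{k_0}$, and $u_k=U_k-U_{k-1}$ for $k>k_0$. Then $u=\sum_{k\ge k_0}u_k$ and $u_k\in\mathcal M_k(\Psi_1)$. Moreover, $\|u_{k_0}\|\le1-\kappa+Ae^{-ck_0}\le1$, and $\|u_k\|\le2Ae^{-c(k-1)}$ for $k>k_0$. It follows that
$$\sum_{k\ge k_0}\|u_k\|\,e^{c'k}\ \le\ 1-\kappa+\frac\kappa4+\frac\kappa4\ =\ 1-\frac\kappa2. \tag{1}$$

The binomial series gives
$$\langle\cdot,T\rangle=\Lambda^\alpha(1-u)^\alpha=\Lambda^\alpha\sum_{j\ge0}(-1)^j\binom\alpha j\sum_{k_1,\dots,k_j\ge k_0}u_{k_1}\cdots u_{k_j},$$
and this series converges absolutely by (1). Let $P$ consist of the terms with $k_1+\dots+k_j\le L$. There are finitely many, because $k_0\ge1$. Each is a linear combination of products of moments of $\Psi_1$ with total order at most $L$. Hence $P\in\mathcal M_L(\Psi)$.

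Every omitted term satisfies $1\le e^{-c'L}e^{c'(k_1+\dots+k_j)}$. Using (1) and $|\binom\alpha j|\le\binom{s+j-1}j$, we obtain
$$\|\langle\cdot,T\rangle-P\|\ \le\ \Lambda^se^{-c'L}\sum_{j\ge0}\binom{s+j-1}j\Big(1-\frac\kappa2\Big)^j\ =\ \Big(\frac{2\Lambda}\kappa\Big)^se^{-c'L}.$$
This completes the induction. ∎

**Proof of Lemma 5.** Leave atoms unchanged. For a product or a power, compress the components. Each moment of order at most $L$ is a product of component moments of order at most $L$, so it is preserved.

For a sum $(\lambda_j,S_j)_j$, first compress every $S_j$. Then consider the linear system
$$\lambda'\ge0,\qquad\sum_j\lambda'_j\varphi(S_j)=\sum_j\lambda_j\varphi(S_j),$$
with one equation for each moment $\varphi$ of $\Psi_1$ of order at most $L$. The system is feasible and has at most $h(L)$ equations, one of which is $\sum_j\lambda'_j=1$. A basic feasible solution has at most $h(L)$ nonzero entries. Use these as the new weights, and delete the other entries.

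The coefficients of the system are moments of parts of the original sketch, since the recursive calls preserve them. By induction, a moment of order at most $L$ is a polynomial of degree at most $sL$ in the entries of the sketch, with integer coefficients and value in $[0,1]$. It is therefore a dyadic number of polynomial length. The moments can be enumerated and evaluated by following Definition 5, and linear programming finds a basic feasible solution in polynomial time. ∎

**Proof of Theorem 2.** Choose an integer $L\ge1$ with $2Ae^{-cL}\le\eta$. For fixed $s$ and $\delta$, we can take $L=O(\log(n/\varepsilon))$. Use Lemma 5 as COMPRESS.

The input and output of this routine agree on all of $\mathcal M_L(\Phi)$. By Lemma 4, their pairings with any normalized context differ by at most $\eta$. Lemma 2 and Proposition 2 now give
$$|\log(R/\Phi)|\le2n\big(\eta+\Lambda(\Gamma+1)\eta\big)\le\varepsilon/4 .$$

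Each $E_m$ has $O((h(L)^2+q)^d)$ atoms and weights. The total time is therefore
$$n\cdot\operatorname{poly}\big(h(L),w,q,b,\log(n/\varepsilon)\big),$$
where the degree depends only on $s$. The three bounds in Lemma 3 give the three running times. ∎

## C Causal Inference and Further Queries

**Proof of Corollary 1.** There are finitely many diagrams and identification problems on $k$ vertices. The size of the identifying query is therefore bounded in terms of $k$, and Theorems 1 and 2 apply. Any free variables outside $\mathbf X\cup\mathbf Y$ do not affect the value and are set arbitrarily.

The interventional probability of any prefix of $\mathbf y$ is a query with one more sum. To sample, generate the outcome variables one at a time. At each step, $\varepsilon/(4n)$-approximate the probabilities of all one-variable extensions of the current prefix, and choose among them proportionally. Each conditional probability is then $\varepsilon/(2n)$-approximated, which contributes at most $\varepsilon/2$ to the total variation overall. Repetition and sufficient precision make all remaining errors smaller than $\varepsilon/2$. ∎

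**Proof of Corollary 2.** The logarithm of an atom is $O(n(b+\log w))$ in absolute value, and a sum adds at most $n\log q$ to such a bound. Thus $|\log f|\le\beta$ for a known integer $\beta=O(n(b+\log(wq)))$.

Let $\mathbb E$ denote expectation under the distribution proportional to $g$. For $t>0$, Jensen's inequality and Hoeffding's lemma give
$$0\ \le\ \frac1t\log\frac{\sum gf^t}{\sum g}-\mathbb E\log f\ \le\ \frac{t\beta^2}2 .$$
Take $t=\varepsilon/\beta^2$. The ratio is a query of bounded size, and an $(\varepsilon t/4)$-approximation of it suffices. Apply Theorem 1 or Theorem 2. ∎

**Proof of Corollary 3.** Run the deterministic algorithm with an extra call to ROUND after each compression. The error remains below $\varepsilon$. Each $S_m$ is now described by $K=\operatorname{poly}(h(L),\log(n/\varepsilon))$ bits.

At a leaf, $S_m$ and the computed mass depend only on the value of that variable, if it is free. At an internal node, they depend only on $(S_l,S_r)$.

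Create one circuit node for each reachable value of $S_m$. At a leaf, this node outputs the computed mass on the inputs that produce its sketch, and zero on the others. At an internal node, give each pair $(S_l,S_r)$ that produces its sketch the computed mass as weight, and give all other pairs weight zero. Combine the nodes at the root into one sum.

On each input, exactly one node in each layer is nonzero. The circuit is therefore deterministic, and it outputs the product of the computed masses, which is an $\varepsilon$-approximation of the query function. Its width is at most $2^K$, and replacing its sums by maxima computes its maximum. Lemma 3 gives the stated times. ∎

**Proof of Corollary 4.** The laws of $M$ samples from $p$ and from $p^\gamma$ are within total variation $Mn\gamma=1/4$. Under $p^\gamma$, the estimator therefore $\varepsilon$-approximates $\Phi(p)$ with probability at least $5/12$. It also $\varepsilon$-approximates $\Phi(p^\gamma)$ with probability at least $2/3$. These events intersect, so $\Phi(p^\gamma)$ is a $2\varepsilon$-approximation of $\Phi(p)$. Apply Theorem 1 to $p^\gamma$. ∎

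## D Lower Bounds

All variables in this section are binary. In a 3-CNF formula, each clause has three distinct variables. We write $M$ for the number of clauses and $v(\mathbf z)$ for the number of clauses falsified by $\mathbf z$.

**Proof of Theorem 3(a).** Take a formula on $k$ variables $\mathbf Z$, and add variables $X$ and $Y$, so that $n=k+2$. Let $I_j$ be the indicator that $X=1$, $Y=0$ and clause $j$ is false. It is a product of univariate functions with values in $\{0,1\}$. Let $I_{j,m}$ be the product of those below $m$.

On any vtree, index the nodes of each non-root layer by $(j,\sigma)$, with $j\le M$ and $\sigma=\pm1$. At a leaf, use $1+\sigma I_{j,m}$. At a non-root internal node, let node $(j,\sigma)$ give the pair $((j',\sigma'),(j'',\sigma''))$ the weight
$$\frac{1+\frac12\sigma\sigma'\sigma''\,\mathbb 1[j=j'=j'']}{4M^2}.$$
By induction, this node computes $1+\sigma(2M^2)^{1-n_m}I_{j,m}$, where $n_m$ is the number of variables below $m$.

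At the root, for $t\in(0,1]$, use the weights $(1+\frac t2\sigma'\sigma''\mathbb 1[j'=j''])/(4M^2)$. The circuit is $\frac13$-positive. With $\tau=(2M^2)^{1-n}$, it computes
$$p_t(x,y,\mathbf z)=1+t\tau\,\mathbb 1[x=1,y=0]\,v(\mathbf z).$$

Let $N_a$ be the number of assignments with $v(\mathbf z)=a$. Up to the efficiently computable normalizing constant of $p_t$, the backdoor query at $x=y=1$ equals
$$\sum_{\mathbf z}\frac{4+t\tau v(\mathbf z)}{2+t\tau v(\mathbf z)}=2^k+\frac2t\sum_{a=0}^M\frac{N_a}{2/t+\tau a}.$$
The values $t=1,\frac12,\dots,\frac1{M+1}$ give a nonsingular Cauchy system for the integers $N_a$. Its inverse has entries of polynomial bit length. Polynomially many bits of each query therefore determine $N_0$, the number of satisfying assignments. ∎

Parts (b) and (d) use the following bound. A *small subcube* is a set of assignments obtained by fixing at most five variables.

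**Lemma 6 (Smoothing Subcube Mixtures).** A mixture $p$ of uniform distributions on small subcubes has a circuit on any vtree, of width equal to the number of components, whose smoothing satisfies
$$(1-n\gamma)\,p\ \le\ p^\gamma\ \le\ p+2^{16}n\gamma\,2^{-n}\qquad\text{whenever }1024\,n\gamma\le1 .$$

*Proof.* Let the root choose a component, and let every other internal node pass its index to both children. The lower bound follows from Proposition 1.

After smoothing, each internal node instead redraws the indices of its children uniformly, with probability $\gamma$. If $j\ge1$ nodes redraw, the variables fall into at most $2j+1$ groups, each of which follows one component or is uniform. Given the indices, every assignment then has probability at most $32^{2j+1}2^{-n}$. Hence
$$p^\gamma\le p+2^{-n}\sum_{j\ge1}\binom nj\gamma^j32^{2j+1}=p+32\big((1+1024\gamma)^n-1\big)2^{-n}.$$
The claim follows from $e^x-1\le2x$ on $[0,1]$. ∎

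**Proof of Theorem 3(b).** Take a formula on $k$ variables $\mathbf Z$, and again let $n=k+2$. Put $u=2^{-n}$ and $\lambda=u/(16M)$. Let $p$ be the mixture of uniform distributions on the following subcubes:

- $X=0$, with weight $1/2$;
- $X=Y=1$, with weight $\lambda/2$;
- for each clause, $X=1$, $Y=0$ and the clause is false, with weight $(1-\lambda)/(2M)$.

Then
$$p(0,y,\mathbf z)=u,\qquad p(1,1,\mathbf z)=2\lambda u,\qquad p(1,0,\mathbf z)=16(1-\lambda)\,u\,v(\mathbf z)/M .$$
For $\gamma=2^{-16}\lambda/n$, Lemma 6 gives $p/2\le p^\gamma\le p+\lambda u$. Consider the backdoor query on $p^\gamma$ at $x=y=1$.

If $\mathbf z$ satisfies the formula, then $p^\gamma(Y=1\mid X=1,\mathbf z)\ge1/2$ and $p^\gamma(\mathbf z)\ge u$. The query is then at least $u/2$.

If no assignment satisfies the formula, each of these conditional probabilities is at most $3\lambda u/(4u/M)\le\lambda M$. The query is then at most $u/16$.

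A factor-2 approximation therefore decides satisfiability. The circuit has polynomial description length and is $\delta$-positive with $1/\delta=2^k\operatorname{poly}(k,M)$. The stated running time would solve 3-SAT in randomized time $2^{o(k)}\operatorname{poly}(M)$. ∎

**Proof of Theorem 3(c).** List the $k=3M$ literal occurrences of a formula, clause by clause. Let $a_i\le k$ be the index of the variable in occurrence $i$. Introduce a bit $Z_i$ for the value of that variable at that occurrence, and a marker bit $U_i$. With $\lambda=2^{2k+4}$, define $p(\mathbf z,\mathbf u)$ by the first case that applies:

1. It is $1$ if $\mathbf z$ falsifies a clause.
2. It is $\lambda^{a_i-a_j}+\lambda^{a_j-a_i}$ if $\mathbf u$ marks exactly two positions $i<j$, and $z_i\ne z_j$.
3. It is $\lambda$ otherwise.

A weighted automaton with a constant number of states and position-dependent weights computes $p$ in the order $Z_1,U_1,Z_2,\dots$. It tracks which case applies. It also guesses $\sigma\in\{-1,0,1\}$, multiplies by $\lambda^{\sigma a_i}$ at the first marker, and multiplies by $\lambda^{-\sigma a_j}$ at the second. Its final weights keep $\sigma=\pm1$ in case 2. They keep $\sigma=0$ in cases 1 and 3, with weights $1$ and $\lambda$ respectively. This is a circuit of constant width and full support on a linear vtree, with weights of polynomial bit length.

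Now consider
$$\Phi=\sum_{\mathbf z}\Big(\sum_{\mathbf u}p(\mathbf z,\mathbf u)^{-1}\Big)^{-1}.$$
If $\mathbf z$ is consistent across occurrences and satisfies the formula, then $p(\mathbf z,\mathbf u)\ge\lambda$ for every $\mathbf u$. Hence $\Phi\ge\lambda2^{-k}=2^{k+4}$. For every other $\mathbf z$, some $\mathbf u$ has $p(\mathbf z,\mathbf u)\le2$. Thus $\Phi\le2^{k+1}$ if the formula is unsatisfiable, and a factor-2 approximation distinguishes the two cases. ∎

**Proof of Theorem 3(d).** We use the following result (Razborov, 2003; Sherstov, 2011). Let a real matrix be indexed by pairs of subsets $I,J\subseteq\{1,\dots,\ell\}$. If each entry is within $1/3$ of $\mathbb 1[I\cap J=\emptyset]$, then the matrix has rank $2^{\Omega(\sqrt\ell)}$.

Take variables $Z_1,\dots,Z_k$ and $U_{ij}$ for $i<j$, so that $n=\Theta(k^2)$. Put
$$F=1+9\sum_{i<j}U_{ij}Z_iZ_j,\qquad C=1+\frac98\binom k2,\qquad p_0=2^{-n}F/C .$$
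Then $p_0$ is a mixture of uniform distributions on small subcubes. Let $p$ be its smoothing with $\gamma=2^{-21}/(nC)$. Its width and $1/\delta$ are polynomial in $n$. Since $p_0\ge2^{-n}/C$, Lemma 6 gives $|p/p_0-1|\le1/32$. If $0.9\le gp\le1.1$, it follows that
$$\frac{0.87}F\ \le\ \frac{2^{-n}g}C\ \le\ \frac{1.14}F .$$

The vtree of $g$ has a node $m$ with between $k/3$ and $2k/3$ of the variables $Z_i$ below it. Match $\ell=\lceil k/3\rceil$ of these with $\ell$ of the remaining $Z_i$. Set $U_{ij}=1$ exactly for the matched pairs, and set the unmatched $Z_i$ to zero.

The matched variables on the two sides encode subsets $I,J\subseteq\{1,\dots,\ell\}$, and $F=1+9|I\cap J|$. Hence $2^{-n}g/C$ is within $1/3$ of $\mathbb 1[I\cap J=\emptyset]$.

On the other hand, $g$ is linear in its layer at $m$, with coefficients that depend only on the variables outside $m$. The rank of this matrix is therefore at most the width of $g$. The width is thus $2^{\Omega(\sqrt k)}=2^{\Omega(n^{1/4})}$. ∎
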